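# The I/O Lower Bound for Exact Attention Holds for Lipschitz Instructions and Fails at Every Smaller Hölder Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact softmax attention on $n\times d$ inputs needs $\Omega(nd+n^2/M)$ transfers to and from an $M$-word cache when the instructions are $+,-,\times,\div,\exp$ (Mausberg). We determine, on the Hölder scale, how far this instruction set can be enlarged. The bound remains true for bounded deterministic programs with arbitrary locally Lipschitz instructions. For every $\alpha<1$, it becomes false when one suitable $\alpha$-Hölder function of five real arguments is added. For $M$ above an absolute constant, nonuniform straight-line programs then compute attention exactly, on all real inputs, with $O(nd(1+\log_M(nd)))$ transfers. This is optimal when $M\ge(nd)^{\Omega(1)}$, and the work can be kept to $O((nd)^{1+\varepsilon})$. The added instruction is continuous, so it cannot pack independent real words into fewer words. It is an existence result and is not meant for numerical use. We also show that smoother instructions force larger costs for higher-order attention. With $C^\ell$ instructions, $\ell$-simplicial attention needs $\Omega(n^{\ell+1}/M^\ell)$ transfers, which is tight up to compulsory traffic for fixed $\ell$ and $d$.

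## 1 Introduction

Exact attention sends $Q,K,V\in\mathbb R^{n\times d}$, with rows $q_i,k_j,v_j$, to the matrix with rows

$$Y_i=\frac{\sum_j\exp(q_i\cdot k_j)\,v_j}{\sum_j\exp(q_i\cdot k_j)}.\tag{1}$$

The cost of a program is the number of words it moves between slow memory and a cache of $M$ real words. For $M\ge d^2$, blocking costs $O(nd+n^2d^2/M)$ [DFE+22]. Mausberg [Mau] proved that every bounded deterministic program over $+,-,\times,\div,\exp$ costs $\Omega(nd+n^2/M)$, whatever intermediate values it forms.

Some restriction on the instructions is necessary. A machine with arbitrary instructions can interleave the digits of the whole input in one word and finish with $O(nd)$ transfers. Continuity already forbids such packing, and one might expect it to suffice for the lower bound. It does not, and we locate the Hölder exponent at which the bound fails.

**Theorem 1.1 (The threshold).** Let $n,d\ge2$, and use the machine of Section 2.

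(a) Add any set of locally Lipschitz instructions, of any arity. Every bounded deterministic program that computes (1) on all real inputs makes at least $\frac1{32}(nd+n^2/M)$ transfers in the worst case.

(b) For every $\alpha\in(0,1)$ there is a bounded $\alpha$-Hölder function $\Psi_\alpha:\mathbb R^5\to\mathbb R$, independent of $n,d,M$, with the following property. Whenever $M$ exceeds an absolute constant, some straight-line program whose only added instruction is $\Psi_\alpha$ computes (1) exactly on all real inputs with

$$O\big(nd\,(1+\log_M(nd))\big)\tag{2}$$

transfers. The constant is absolute. For any fixed $\varepsilon>0$, one can have (2) and $O((nd)^{1+\varepsilon})$ work simultaneously, with constants depending on $\alpha$ and $\varepsilon$.

For example, fix $d$ and let $M=\lfloor\sqrt n\rfloor$. The optimal cost is $\Theta(n^{3/2})$ at exponent one and $\Theta(n)$ at every smaller exponent. Part (a) extends Mausberg's argument to functions that are not analytic. Part (b) is the main result, and follows from a statement about general maps.

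**Theorem 1.2 (Lipschitz maps).** Let $\alpha\in(0,1)$, let $f:[0,1]^p\to\mathbb R^q$ be Lipschitz, and put $N=p+q$. For every power of two $\kappa\ge2$, a straight-line program with $O(\kappa)$ fast words computes $f$ exactly with $O(N(1+\log_\kappa N))$ transfers and $O_\alpha(\kappa N\log^4N)$ work. Its added instructions are $\alpha$-Hölder functions of five arguments, which depend on $f$.

Circuit size has the same threshold. For fixed $d$, taking $\kappa=2$ gives attention circuits of size $O_\alpha(n\log^4n)$. Part (a) with constant $M$ shows that locally Lipschitz gates of bounded arity need size $\Omega(n^2)$.

The separation grows with the order of attention. In $\ell$-simplicial attention [CDMW20, SHT23] there are $\ell$ key matrices and $\ell$ value matrices. For $J=(j_1,\dots,j_\ell)\in[n]^\ell$, put

$$S_{iJ}=\sum_{c=1}^dQ_{ic}\prod_{a=1}^\ell K^{(a)}_{j_ac},\qquad
Y_{ic}=\frac{\sum_J\exp(S_{iJ})\prod_aV^{(a)}_{j_ac}}{\sum_J\exp(S_{iJ})}.\tag{3}$$

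The case $\ell=1$ is (1).

**Theorem 1.3 (Higher order).** Fix $1\le r\le\ell$ and let $n\ge2$. If all added instructions have locally Lipschitz derivatives of order $r-1$, then every bounded deterministic program for (3) makes $\Omega_r(nd+n^{r+1}/M^r)$ transfers. For $r=\ell$, fixed $d$, and $M$ above a constant depending on $\ell$ and $d$, this is tight. With $\Psi_\alpha$, the cost is instead at most (2), with a constant depending on $\ell$.

In particular, this determines the I/O complexity of (3) on the original machine for fixed $\ell$ and $d$. Counting first derivatives cannot do so when $\ell\ge2$, since the Jacobian has only $O_\ell(n^2d^2)$ entries.

The upper bound replaces lossless packing by many partial descriptions of the input. Each description is a point in a tree, and two descriptions can be merged into one. A merge fails near certain cuts, but a failed node can spoil at most one of its successors. An expander network therefore ensures that, at every input and every scale, most final nodes locate the whole input. Successive corrections express $f$ exactly as a linear image of functions of these nodes. Finally, each tree is embedded in the plane, and the resulting small Hölder exponents are raised to $\alpha$ inside the cache.

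**Prior work.** Epoch arguments originate with Hong and Kung [HK81], and chain-rule bounds on communication with Abelson [Abe80]. Saha and Ye [SY24] bound the I/O of programs that compute $QK^{\mathsf T}$. Recent bounds for second-order differentiation of attention also assume score recomputation [GCL26], and [PSZ26] treats approximate attention. The closest result is [Mau]. Section 3 follows its count of local Jacobian entries. Counting higher Taylor coefficients of a superposition goes back to Hilbert; see [Vit04].

Kolmogorov [Kol57] represented every continuous function by sums and continuous univariate functions, and Fridman [Fri67] made the inner functions Lipschitz. These formulas have quadratically many terms, so they do not undercut blocking. Schmidt-Hieber [SH21] obtains Hölder outer functions with discontinuous inner functions.

Our construction borrows several ideas:

- Tree-valued intermediate functions and correction over successive scales come from [Kol56, Kol57].
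- Hölder maps into products of trees, and covers of a tree by height, appear in Lang and Schlichenmaier [LS05].
- Expanders are used against faults in [Pip85, LM92].
- The code in Appendix A is Spielman's recursion [Spi96], with magnitudes tracked.
- The correction by a frame resembles the iteration in [LV10].
- Lemma 7.2 is in the spirit of Bary's superpositions of absolutely continuous functions [Bar30].

We know of no earlier construction that attains near-linear cost with Hölder exponents arbitrarily close to one.

## 2 The machine and its added instructions

We use the machine of [Mau, Section 2]. It has $M$ fast real registers and unbounded slow memory. Inputs start in slow memory, outputs must be stored there, and each load or store is one transfer. The register instructions are $+,-,\times,\div,\exp$, copies and sign tests. Addresses come from discrete control. The program may depend on $n,d,M$ and may contain real constants in its code. It is *bounded* if its number of steps has a finite bound over all inputs.

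An *added instruction* is a real function on an open subset of $\mathbb R^m$, applied to $m$ registers. It counts as one unit of work. A function is $\alpha$-Hölder if $|g(x)-g(y)|\le C|x-y|^\alpha$ for some $C$. Such a function on a subset of $\mathbb R^m$ extends to all of $\mathbb R^m$ with the same $C$ and $\alpha$ [McS34].

**Lemma 2.1 (Paths and epochs).** If the added instructions are continuous, a bounded program follows one path, with fixed addresses, on some nonempty open input set $U$. If this path makes $I$ transfers, it splits into at most $I/M+1$ epochs. Epoch $t$ has at most $2M$ incoming values $\mathbf c_t(x)$, from which all its values are computed. It has at most $2M$ outgoing values $\mathbf b_t(x)$, consisting of its stores and its final cache. Thus $\mathbf b_t=\Phi_t(\mathbf c_t)$, where $\Phi_t$ is a composition of instructions defined near every realised point.

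*Proof.* At each sign test, the tested function is continuous. It either vanishes on the current open set or has a fixed nonzero sign on a smaller one. Finitely many such restrictions fix the path.

Cut the path after every $M$ transfers. The incoming values of an epoch are its initial cache and the loaded words that were not written during that epoch. Every instruction has an open domain, so the composition is defined on a neighbourhood. □

## 3 Taylor coefficients of an execution

Suppose that the added instructions have locally Lipschitz derivatives of order $r-1$. For $r=1$, this means that the instructions themselves are locally Lipschitz. The class is closed under composition. An epoch need not have $r$ derivatives at any point that the program reaches, so we first supply a substitute.

**Lemma 3.1 (Polynomial substitutes).** For almost every $x\in U$ and every epoch $t$, there is a polynomial map $\Theta_t$ of degree at most $r$, without constant term, such that

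$$\mathbf b_t(x+\xi)-\mathbf b_t(x)=\Theta_t\big(\mathbf c_t(x+\xi)-\mathbf c_t(x)\big)+o(|\xi|^r).\tag{4}$$

*Proof.* By Rademacher's theorem, at almost every $x$ each of the finitely many values on the path has a Taylor expansion of order $r$. Fix such an $x$ and write $c(\xi)=\mathbf c_t(x+\xi)-\mathbf c_t(x)$. Let $\Theta$ be the Taylor polynomial of $\Phi_t$ of degree $r-1$ at $\mathbf c_t(x)$. For some constant $L$,

$$|\mathbf b_t(x+\xi)-\Theta(c(\xi))|\le L|c(\xi)|^r.$$

The difference on the left has an expansion of order $r$ and is $O(|\xi|^r)$. It therefore equals $\omega(\xi)+o(|\xi|^r)$, with $\omega$ homogeneous of degree $r$. Scaling $\xi$ to zero gives $|\omega(\xi)|\le L|A\xi|^r$, where $A=D\mathbf c_t(x)$.

Along any line parallel to $\ker A$, the polynomial $\omega$ is bounded and hence constant. So $\omega=\widetilde\omega\circ A$ for a homogeneous polynomial map $\widetilde\omega$ of degree $r$. Take $\Theta_t=\Theta-\Theta(0)+\widetilde\omega$. □

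**Lemma 3.2 (Independent derivatives).** For $r\le\ell$, some $n(n^r-1)$ partial derivatives of order $r$ of the map (3) are algebraically independent over $\mathbb R$ on every nonempty open set.

*Proof.* We use [Mau, Lemma 4.1]: if no nonzero integer combination of polynomials $p_1,\dots,p_m$ is constant, then their exponentials are algebraically independent over $\mathbb R(x)$.

Let $J_0=(n,\dots,n)$ and $R_{iJ}=\exp(S_{iJ}-S_{iJ_0})$. For $J\ne J_0$, the monomial $Q_{i1}\prod_aK^{(a)}_{j_a1}$ occurs in just one of these exponents. The $R_{iJ}$ with $J\neq J_0$ are therefore algebraically independent over $\mathbb R(x)$.

Split $J=(J',J'')$, with $J'$ of length $r$. Differentiating $Y_{i1}$ in $V^{(1)}_{j_11},\dots,V^{(r)}_{j_r1}$ gives $\sigma_{iJ'}/\sum_JR_{iJ}$, where

$$\sigma_{iJ'}=\sum_{J''}R_{i,(J',J'')}\prod_{a>r}V^{(a)}_{j_a1}.$$

For $J'\ne J_0'$, the $\sigma_{iJ'}$ are nonzero linear forms in disjoint sets of the independent $R_{iJ}$. None of those variables occurs in any $\sigma_{iJ_0'}$. Thus the $n(n^r-1)$ ratios $\sigma_{iJ'}/\sigma_{iJ_0'}$ are algebraically independent. They lie in the field generated by the derivatives, so the derivatives contain an independent subset of that size. □

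*Proof of the lower bounds in Theorems 1.1 and 1.3.* Each $\Theta_t$ has at most $r(2M)^{r+1}$ coefficients. Compose the expansions (4) along the path. For almost every $x\in U$, each derivative of order $r$ of the output is then a polynomial in the coefficients of the $\Theta_t$. These polynomials depend on the path but not on $x$.

Suppose there were fewer than $n(n^r-1)$ coefficients in all. The polynomials representing the derivatives of Lemma 3.2 would satisfy a nonzero polynomial relation. The derivatives would satisfy it almost everywhere on $U$, and by continuity everywhere on $U$. This is impossible, so

$$I\ge\frac{n(n^r-1)}{2r(2M)^r}-M.\tag{5}$$

If $M/n$ is below a small constant depending on $r$, then (5) is $\Omega_r(n^{r+1}/M^r)$. Otherwise that quantity is $O_r(n)$, and the $nd$ output stores suffice.

For $r=1$ and $d\ge2$, split at $M=n/4$. Below this value, (5) is at least $n^2/(16M)$. Above it, $n^2/M<2nd$. Together with $I\ge nd$, both cases give the constant $1/32$. □

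For the tightness assertion in Theorem 1.3, divide all input matrices into blocks of $b=\min\{n,\Theta_{\ell,d}(M)\}$ rows. Keep one query block and its numerators and denominators in the cache while visiting all $\ell$-tuples of key–value blocks. The cost is $O_{\ell,d}(b\lceil n/b\rceil^{\ell+1})=O_{\ell,d}(n+n^{\ell+1}/M^\ell)$.

## 4 Gates with values in trees

A *tree* will mean a compact real tree with a root. The height $h(u)$ is the distance from the root. A point $v$ is a *descendant* of $u$ if $u$ lies on the segment from the root to $v$. We use the fact that a metric space is a real tree exactly when it is connected and $0$-hyperbolic [Eva08, Chapter 3].

Let $H$ be continuous on a compact geodesic space $\Pi$. Write $m(y,y')$ for the supremum, over paths from $y$ to $y'$, of the minimum of $H$ on the path. Put

$$\rho(y,y')=H(y)+H(y')-2m(y,y').\tag{6}$$

Concatenating paths gives $m(y,y'')\ge\min\{m(y,y'),m(y',y'')\}$, so $\rho$ is a pseudometric. Its Gromov product at a minimiser of $H$ is $m-\min H$, which makes it $0$-hyperbolic. The map to the metric quotient is continuous. The quotient is therefore a tree, with height $H-\min H$. It is called the *merge tree* of $H$.

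Let $X=[0,1]^p$ with the sup norm. A *network* is a directed acyclic graph with sources and $W$ gates, each gate having two incoming edges. Every node $v$ will carry a tree $T_v$ and a map $\varphi_v:X\to T_v$. At a source, $\varphi_v$ is a $1$-Lipschitz real function and $T_v$ is its range, rooted at the left endpoint. A constant source has a one-point tree. We write $\rho_v$ for the metric of $T_v$ and abbreviate $\rho_v(\varphi_v(x),\varphi_v(x'))$ to $\rho_v(x,x')$.

Number the edges $0,\dots,2W-1$, and put

$$\nu=\frac1{4000W},\qquad\lambda=\frac{\nu^W}{100}.$$

Give each source the ratio $\mu_v=\lambda$. Give the $i$-th gate in a topological order the ratio $\mu_v=\nu^{W-i}/100$. Then $\lambda\le\mu_v\le1/100$, and $\mu_a\le\nu\mu_v$ for every edge from $a$ to $v$.

Consider an edge $e$ leaving $a$ and a scale $k\ge1$, and let $s=\mu_a^k$. The *cut* $Z_{e,k}\subseteq T_a$ consists of the points whose height belongs to $\frac s{10}\left(\mathbb Z+\frac e{2W}\right)$ and which have a descendant at distance $s/10$. Define

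$$\tau_{e,k}(u)=\min\Big\{1,\ \frac{40W}{s}\operatorname{dist}(u,Z_{e,k})\Big\},$$

with value one if the cut is empty.

For a gate $v$ with incoming edges $e,e'$ from $a,b$, let $\Pi_v=T_a\times T_b$ and

$$H_v(y_a,y_b)=\sum_{k\ge1}\mu_v^k\big(\tau_{e,k}(y_a)+\tau_{e',k}(y_b)\big).\tag{7}$$

Let $T_v$ be the merge tree of $H_v$, with quotient map $\pi_v$. Set $\varphi_v=\pi_v(\varphi_a,\varphi_b)$.

An edge $e$ leaving $a$ is *blocked* at $(x,k)$ if $\tau_{e,k}(\varphi_a(x))<1$. A gate is *clear* at $(x,k)$ if neither incoming edge is blocked.

**Lemma 4.1 (Cuts).** Each $Z_{e,k}$ is finite, and every component of its complement has diameter at most $2s/5$. At any $(x,k)$, at most one edge leaving a given node is blocked.

*Proof.* Distinct cut points of the same height have descendants at distance at least $s/5$ from each other. Compactness allows finitely many such points, and only finitely many heights occur.

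An ascending segment of length $s/5$ contains a cut point in its lower half. Every geodesic consists of a descending and an ascending segment, which proves the diameter bound.

Cuts of different edges leaving $a$ have heights at least $s/(20W)$ apart. Hence their open $s/(40W)$-neighbourhoods are disjoint. □

**Lemma 4.2 (Moduli).** Put $\Lambda=(250W)^W$ and $\theta=\log100/\log(1/\lambda)$. For every node,

$$\|x-x'\|\le\lambda^k\quad\Longrightarrow\quad\rho_v(x,x')\le\Lambda\mu_v^k.\tag{8}$$

The maps $\pi_v$ and $\varphi_v$ are $\theta$-Hölder.

*Proof.* Suppose the coordinates of $y,y'\in\Pi_v$ are within $c\mu_a^k$ and $c\mu_b^k$, respectively. The function $\tau_{e,j}$ is $(40W/\mu_a^j)$-Lipschitz. So the changes in the terms of (7) are at most

$$80Wc\,\nu^{k-j}\mu_v^k\ \text{ for each }j\le k,\qquad\tfrac2{99}\mu_v^k\ \text{ for all }j>k\text{ together}.\tag{9}$$

For $c\ge1$, their sum is at most $82Wc\mu_v^k$. The same bound holds between $y$ and every point of the product geodesic to $y'$. By (6), $\rho_v(\pi_v y,\pi_v y')\le250Wc\mu_v^k$.

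Induction over the gates gives (8). The Hölder statements follow from $\lambda\le\mu_a,\mu_b$ and $\mu_v^k\le(\lambda^k)^\theta$. □

**Lemma 4.3 (Clear gates).** Let a gate $v$ be clear at $(x,k)$. Then no edge leaving $v$ is blocked. Moreover, for each predecessor $a$ and every $x'\in X$,

$$\rho_v(x,x')<\tfrac12\mu_v^k\quad\Longrightarrow\quad\rho_a(x,x')<\tfrac12\mu_a^k.\tag{10}$$

*Proof.* Put $s=\mu_v^k$ and $y=(\varphi_a(x),\varphi_b(x))$. Let $\Omega$ be the product of the components of $T_a\setminus Z_{e,k}$ and $T_b\setminus Z_{e',k}$ that contain the coordinates of $y$. It is open.

Apply (9) with $c=2/5$. On the closure of $\Omega$, the terms with $j\ne k$ differ from their values at $y$ by less than $s/20$ in total. The $k$-th term takes its maximum $2s$ at $y$, and is at most $s$ on the boundary of $\Omega$. Thus

$$H_v\le H_v(y)+\tfrac1{20}s\ \text{ on }\Omega,\qquad H_v\le H_v(y)-\tfrac{19}{20}s\ \text{ on }\partial\Omega.$$

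Every path from $y$ to a point outside $\Omega$ meets the boundary. By (6), every $y'$ whose image is within $s/2$ of $u=\pi_v(y)$ belongs to $\Omega$. The diameter bound of Lemma 4.1 now gives (10).

It also follows that every point within $s/2$ of $u$ has height at most $h(u)+s/20$. Suppose an outgoing edge were blocked. Some cut point would be at distance less than $s/20$ from $u$. Its descendant at distance $s/10$ would be within $3s/20$ of $u$ and would have height greater than $h(u)+s/20$, a contradiction. □

Together, these lemmas say that failures do not multiply. A clear gate blocks nothing, and any other node blocks at most one edge.

## 5 A network that locates its input

We need a linear code whose distance is stable under perturbation. The proof is in Appendix A.

**Lemma 5.1 (A real code).** There is an absolute $\delta\in(0,1/2)$ with the following property. For every power of two $P\ge4$, there are a matrix $E_P\in\mathbb R^{P\times P/4}$ and a number $K_P\ge1$, with $\log K_P=O(\log^2P)$, such that:

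1. The absolute values of the entries of $E_P$ sum to at most one.
2. Both $E_P$ and its transpose can be applied with $O(P)$ operations.
3. For every $x$, at least $\delta P$ coordinates of $E_Px$ have absolute value at least $\|x\|_\infty/K_P$.

Let $P$ be the least power of two with $P\ge4(p+q)$. We may assume $\kappa\le P$. The sources of our network are a constant and the $P$ coordinates of $E_Px$, where $x$ is padded with zeros. Fix a power of two $C>2/\delta^2$.

We merge the coordinates into larger and larger groups. A group of $g$ coordinates will have $Cg$ *representatives*. Initially, each coordinate has $C$ representatives, which are gates reading that coordinate and the constant source.

For each group size $g$, choose $Cg$ lists $\Gamma(1),\dots,\Gamma(Cg)$, each with $3C$ entries from $[Cg]$, such that

$$\text{every subset of }[Cg]\text{ of size at most }2g\text{ contains fewer than }g\text{ of the lists.}\tag{11}$$

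Independent uniform entries achieve this with positive probability. A given $g$ lists lie in a given subset with probability at most $2^{-3Cg}$, and there are at most $4^{Cg}$ choices of lists and subset.

A *stage* merges $\kappa'$ groups of size $g$, its children, into one group. Here $\kappa'\le\kappa$ is a power of two. For each $b\in[Cg]$, form $\kappa'$ chains of gates. Each chain starts from the constant source. It reads, one gate at a time, the representatives indexed by $\Gamma(b)$ in every child. Each of its gates thus has one edge from the preceding node of the chain and one *side edge* from a representative. The last gates of the $\kappa'Cg$ chains represent the merged group.

After $\lceil\log_\kappa P\rceil$ stages, one group remains. Its $P'=CP$ representatives are the *final nodes*. The network has $W=O(\kappa P\log P)=P^{O(1)}$ gates.

**Proposition 5.2 (Location at every scale).** There is an integer $k_0=O(\log^2P)$ such that, for every $x\in X$ and $k\ge1$, all but fewer than $\delta P'$ final nodes $w$ satisfy

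$$\rho_w(x,x')<\tfrac12\mu_w^k\quad\Longrightarrow\quad\|x-x'\|<\tfrac12\lambda^{k-k_0}\qquad\text{for all }x'\in X.\tag{12}$$

*Proof.* Fix $(x,k)$. Say that a gate *sees* a coordinate if it is reached from that source by a path all of whose gates are clear. We claim that, in a group of size $g$:

- at most $g$ representatives are not clear;
- each coordinate of the group is seen by all but at most $2g$ representatives.

Both claims hold initially. A coordinate source blocks at most one edge, and the constant source blocks none.

Consider a merge. By Lemmas 4.1 and 4.3, the representatives of the children block at most $\kappa'g$ side edges in total. In a chain with no blocked side edge, Lemma 4.3 shows inductively that every gate is clear. This proves the first claim. The last gate of such a chain sees everything seen by a representative that the chain reads.

Now fix a coordinate. At most $2g$ representatives of its child fail to see it. By (11), at most $\kappa'g$ chains read only those representatives from that child. Adding the chains with a blocked side edge gives at most $2\kappa'g$ exceptions, as required.

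In the last group, there are consequently at most $2P^2$ pairs of a final node and a coordinate it does not see. At most $2P/\delta<\delta P'$ final nodes miss $\delta P$ or more coordinates.

Let $w$ be any other final node, and suppose $\rho_w(x,x')<\mu_w^k/2$. Applying (10) along clear paths shows that every coordinate of $E_P(x-x')$ seen by $w$ is smaller than $\lambda^k/2$ in absolute value. By Lemma 5.1, one of them is at least $\|x-x'\|/K_P$. Take $k_0=\lceil\log_2K_P\rceil$. □

## 6 Exact decoding

Define $B\in\mathbb R^{q\times P'}$ by $B^{\mathsf T}z=E_{P'}(z,0)$. Its Euclidean operator norm is at most one. Put $\gamma=1/(2qK_{P'}^2)$.

Let $D$ be diagonal with entries in $[0,1]$, all but fewer than $\delta P'$ of them equal to one. Lemma 5.1 gives $2\gamma\,\mathrm{Id}\preceq BDB^{\mathsf T}\preceq\mathrm{Id}$, and therefore

$$\|\mathrm{Id}-BDB^{\mathsf T}\|\le1-2\gamma.\tag{13}$$

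Write $X_w=\varphi_w(X)$. Output vectors carry the Euclidean norm. For $R:X\to\mathbb R^q$, let $\operatorname{osc}_kR$ be the supremum of $|R(x)-R(x')|$ over $\|x-x'\|\le\lambda^k$.

**Lemma 6.1 (One correction).** Let $R$ be continuous with $|R|\le a$, and let $k>k_0$. Suppose that $\operatorname{osc}_{k-k_0}R\le\gamma a/\sqrt{P'}$. There are functions $g_w:X_w\to[-a,a]$, with Lipschitz constants at most $12a/\mu_w^k$, such that

$$\big|R(x)-B\big(g_w(\varphi_w(x))\big)_w\big|\le(1-\gamma)a\qquad(x\in X).$$

*Proof.* Fix $w$. Put $s=\mu_w^k$ and $R_w=(B^{\mathsf T}R)_w$. Let $G_w$ be the set of inputs $x$ at which (12) holds for $w$. On $X_w$, define

$$t_w(u)=\max\Big\{0,\,1-\frac4s\operatorname{dist}(u,\varphi_w(G_w))\Big\},\qquad
\widetilde R_w(u)=\min_{y\in X}\Big\{R_w(y)+\frac{8a}s\rho_w(u,\varphi_w(y))\Big\}.$$

If $G_w$ is empty, take $t_w=0$. Since $|R_w|\le a$, we have $|\widetilde R_w|\le a$ on $X_w$. The product $g_w=t_w\widetilde R_w$ has the stated bounds.

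Suppose $t_w(\varphi_w(x))>0$. Some $x'\in G_w$ has $\rho_w(x,x')<s/4$. A minimiser $y$ in the definition of $\widetilde R_w(\varphi_w(x))$ has $\rho_w(x,y)\le s/4$. Apply (12) at $x'$ to both $x$ and $y$. This gives $\|x-y\|\le\lambda^{k-k_0}$. Since

$$R_w(y)\le\widetilde R_w(\varphi_w(x))\le R_w(x),$$

the value $\widetilde R_w(\varphi_w(x))$ differs from $R_w(x)$ by at most $\gamma a/\sqrt{P'}$.

The new residual is thus within $\gamma a$ of $(\mathrm{Id}-BDB^{\mathsf T})R(x)$, where $D$ has diagonal entries $t_w(\varphi_w(x))$. Proposition 5.2 and (13) complete the proof. □

The frequency of a correction matters as much as its size. Its Lipschitz bound is in the metric of the tree, and (8) uses the same ratio $\mu_w$. This lets us increase $k$ by a fixed amount at each correction, which is what yields Hölder continuity.

**Proposition 6.2 (Exact representation).** Every Lipschitz $f:X\to\mathbb R^q$ has the form

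$$f(x)=B\big(g_w(\varphi_w(x))\big)_w,\tag{14}$$

where each $g_w:X_w\to\mathbb R$ is Hölder with exponent at least $2^{-O(\log^2P)}$.

*Proof.* By scaling, assume that $f$ is $1$-Lipschitz and $|f|\le1$. For an integer $J\ge\max\{1,k_0\}$ to be chosen, put

$$a_j=(1-\gamma)^j,\qquad k^{(j)}=k_0+(j+1)J\qquad(j\ge0).$$

Starting with $R^{(0)}=f$, we apply Lemma 6.1 to the residual $R^{(j)}$ with bound $a_j$ and scale $k^{(j)}$. Call the resulting functions $g_{w,j}$.

We must check the oscillation hypothesis. By (8), the $i$-th correction has $\operatorname{osc}_k$ at most $12\sqrt{P'}\Lambda a_i100^{-(k-k^{(i)})}$ whenever $k\ge k^{(i)}$. The residual $R^{(j)}$ is $f$ minus the corrections with $i<j$. Using $1-\gamma\ge1/2$, we obtain

$$\frac{\operatorname{osc}_{(j+1)J}R^{(j)}}{a_j}
\le2^j\lambda^{(j+1)J}+12\sqrt{P'}\Lambda100^{k_0}\sum_{i\ge1}(2\cdot100^{-J})^i
\le100^{-J}\big(1+48\sqrt{P'}\Lambda100^{k_0}\big).$$

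A choice $J=P^{O(1)}$ makes this at most $\gamma/\sqrt{P'}$ for all $j$. The iteration therefore continues indefinitely, and $g_w=\sum_jg_{w,j}$ satisfies (14).

For two points of $X_w$ at distance $t$, split the series at an index $j$. The change in $g_w$ is at most

$$12(j+1)\lambda^{-k^{(j)}}t+\frac2\gamma(1-\gamma)^j.$$

For small $t$, take the largest $j$ with $\lambda^{-k^{(j)}}\le t^{-1/2}$. The change is then $O(t^\beta)$, where $\beta=\gamma/(2J\ln(1/\lambda))=2^{-O(\log^2P)}$. □

## 7 From trees to a single instruction

Two steps remain. We must store a point of a tree in a bounded number of words, and we must raise the Hölder exponents. In this section, Hölder constants may depend on all the data. Only the exponents affect the cost.

**Lemma 7.1 (Two words for a tree).** Suppose a tree $T$ can be covered by $O(t^{-A})$ balls of radius $t$, where $A\ge1$. Then there is a Lipschitz injection $\iota:T\to\mathbb R^2$ whose inverse is Hölder with exponent $1/(2A+1)$.

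*Proof.* List successively finer nets as a sequence $x_1,x_2,\dots$. Every ball of small radius $t$ then contains some $x_i$ with $i=O(t^{-A})$.

Suppose neither of $u,v$ is a descendant of the other. They lie in different components of the complement of their last common ancestor. Write $u\prec v$ if the component of $u$ is the first of the two to be visited by the sequence. This relation passes to descendants.

It is also transitive. Given $u\prec v\prec w$, compare the two branch points, both of which are ancestors of $v$. If they differ, the lower one gives $u\prec w$. If they coincide, the order of first visits does.

Put

$$a(u)=\sum_{i:\,x_i\prec u}i^{-2}\le2.$$

This function is nondecreasing along ascending paths. If $u\prec v$, then $a(v)-a(u)$ is at least the sum of $i^{-2}$ over the descendants $x_i$ of $u$. Let $u[s]$ be the ancestor of $u$ at height $s$, and define

$$z(u)=\int_0^{h(u)}a(u[s])\,ds,\qquad\iota(u)=(h(u),z(u)).$$

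The function $z$ is $2$-Lipschitz.

Suppose both coordinates of $\iota(u)-\iota(v)$ are at most $\epsilon$ in absolute value, and $h(u)\le h(v)$. Put $v'=v[h(u)]$. Then $v'$ is within $\epsilon$ of $v$, and $|z(u)-z(v')|\le3\epsilon$.

If $u$ and $v'$ are at distance $2t>0$, assume by symmetry that $u\prec v'$. The integrand $a(v'[s])-a(u[s])$ is nonnegative. For $h(u)-t<s<h(u)-t/2$, we have $u[s]\prec v'[s]$, and the ball of radius $t/2$ about $u$ consists of descendants of $u[s]$. The integrand is therefore $\Omega(t^{2A})$ on this interval. Hence $3\epsilon=\Omega(t^{2A+1})$, and the distance from $u$ to $v$ is $O(\epsilon^{1/(2A+1)})$. □

**Lemma 7.2 (Raising the exponent).** Let $g$ be $\beta$-Hölder on a compact subset of $\mathbb R^4$, where $0<\beta\le1$. For every $\alpha\in(0,1)$, it can be computed with $O(1)$ fast words, no transfers, and $O_\alpha(\log^2(2/\beta))$ additions and $\alpha$-Hölder instructions of five arguments.

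*Proof.* Put $a_j=2^j$ and $G_j(x)=\min_y\{g(y)+2^{a_j}|x-y|\}$. This function is $2^{a_j}$-Lipschitz. A minimiser is within $O(2^{-a_j})$ of $x$, so $|g-G_j|=O(2^{-\beta a_j})$. Thus $g=G_0+\sum_{j\ge0}g_j$, where $g_j=G_{j+1}-G_j$ satisfies

$$|g_j|=O(2^{-\beta a_j}),\qquad\operatorname{Lip}(g_j)\le2\cdot4^{a_j}.$$

The function $G_0$ is one instruction. Let $\eta=(1-\alpha)/2$, and take the least $m$ with $2^m\ge2/(\eta\beta)$. For a fixed residue class of indices modulo $m$, put

$$\psi_s=\sum_{j\text{ in the class}}2^{-sa_j}g_j\qquad(s\ge0).$$

We need $\psi_0$. For $s\ge3$, the function $\psi_s$ is Lipschitz and so is one instruction. We claim that, for $s'=s+\eta(s+\beta)$,

$$|\psi_s(x)-\psi_s(y)|=O\Big(\big(|x-y|+|\psi_{s'}(x)-\psi_{s'}(y)|\big)^\alpha\Big).\tag{15}$$

Let $t$ be the sum in the inner parentheses. We may assume $0<t<1/2$. Put $L=\log_2(1/t)$, and consider the terms of either $\psi_s$ or $\psi_{s'}$.

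- Terms with $2a_j\le\eta L$ change by $O(t^{1-\eta})$ in total, by their Lipschitz bounds.
- Terms with $(s+\beta)a_j\ge L$ change by $O(t)$ in total, by their sizes.
- The remaining terms have $\eta L/2<a_j<L/\beta$. At most one index in the class lies in this range.

If there is such an index $j$, subtract the other terms from the change in $\psi_{s'}$. This gives

$$2^{-s'a_j}|g_j(x)-g_j(y)|=O(t^{1-\eta}).$$

Replacing $s'$ by $s$ multiplies the left side by $2^{\eta(s+\beta)a_j}\le t^{-\eta}$. Since $1-2\eta=\alpha$, this proves (15).

By (15), $\psi_s(x)$ is an $\alpha$-Hölder function of the five numbers $(x,\psi_{s'}(x))$. Each step from $s$ to $s'$ multiplies $s+\beta$ by $1+\eta$. So $O_\alpha(\log(2/\beta))$ steps lead from $0$ to a value at least $3$. Evaluate this chain backwards, and add the results for the $m$ classes in one accumulator. □

*Proof of Theorem 1.2.* Use the network of Section 5. Each set $\varphi_v(X)$ is compact and connected, so it is itself a tree. By Lemma 4.2, it is covered by $O(t^{-p/\theta})$ balls of radius $t$. Represent its points by two words using Lemma 7.1. At a source, use the real value itself and a zero.

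In these coordinates, each gate consists of two Hölder functions of four real arguments. Their exponent is at least $\theta/(2p/\theta+1)=P^{-O(1)}$. Each $g_w$ in (14) becomes a function of two arguments with exponent $2^{-O(\log^2P)}$. By Lemma 7.2, a gate takes $O_\alpha(\log^2P)$ instructions and a function $g_w$ takes $O_\alpha(\log^4P)$. These evaluations take place in the cache. The total work is $O_\alpha(\kappa P\log^4P)$.

Within a stage, evaluate together the $\kappa'$ chains that share a list $\Gamma(b)$. Keep their $2\kappa'$ state words in the cache. Load each of the $3C\kappa'$ listed representatives once, advance all the chains, and store their final states. This uses $O(\kappa)$ fast words and $O(1)$ transfers per chain. A stage therefore costs $O(P)$ transfers.

The initial representatives, the functions $g_w$, and the two linear maps cost another $O(P)$. Since $P=\Theta(N)$, the theorem follows. □

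*Proof of the upper bounds with $\Psi_\alpha$ in Theorems 1.1 and 1.3.* Let $x$ list the inputs of (3). Put

$$u_i=\frac1{1+\exp(-x_i)},\qquad f(u)=\exp(-|x|^2)\,Y(x).$$

The map $Y$ and its first derivatives are bounded by polynomials in $|x|$, and $dx_i/du_i\le4\exp|x_i|$. Hence $f$ has bounded derivative on the open unit cube and extends to a Lipschitz map on the closed cube.

Compute $u$ and $\exp(|x|^2)$ with the original instructions, apply Theorem 1.2 to $f$, and multiply the results by $\exp(|x|^2)$. Here $N=(2\ell+2)nd$. Taking $\kappa=\Theta(M)$ gives (2). Requiring also $\kappa\le\max\{2,N^{\varepsilon/2}\}$ gives the work bound and adds only $O(1/\varepsilon)$ stages.

Over all $(\ell,n,d,\kappa)$, these programs use countably many added instructions. Each is needed only on a compact subset of $\mathbb R^5$. Scale each function so that its Hölder constant is at most one and its absolute value is at most $1/2$. Translate the compact sets along the first axis until their mutual distances are at least one.

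The combined function is $\alpha$-Hölder with constant one. Extend it to $\mathbb R^5$ and truncate it to $[-1/2,1/2]$. This is $\Psi_\alpha$. Each original instruction is recovered by adding a constant to one operand and multiplying the result by a constant. □

## 8 What the dimension of the cache cannot certify

The instruction $\Psi_\alpha$ does not let the cache hold more real information. In particular, the lower bound for programs that form the scores survives its addition.

**Proposition 8.1 (Forming the scores).** Let $M\ge d^2$, and add any continuous instructions. A bounded program that, on every input, places each score $q_i\cdot k_j$ in a register at some time makes at least $n^2d^2/(3M)-M$ transfers in the worst case.

*Proof.* Take the open path of Lemma 2.1. For each score, finitely many relatively closed sets cover $U$, according to the step at which that score appears. One of them has interior. After shrinking $U$, each score therefore belongs to a fixed epoch.

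Let an epoch have $b$ scores, with generic Jacobian rank $r$. These scores are injective on some $r$-dimensional ball in $U$. They are functions of the incoming values, so the incoming values inject that ball continuously into $\mathbb R^{2M}$. Invariance of domain gives $r\le2M$.

By [Mau, Lemma 5.1], $b$ linearly independent score combinations of generic rank $r$ satisfy $b\le r+r^2/(4d^2)$. Thus $b\le3M^2/d^2$. Sum over at most $I/M+1$ epochs. □

On the machine with $\Psi_\alpha$, attention is therefore polynomially cheaper than forming its scores, for example when $d$ is fixed and $M=\lfloor\sqrt n\rfloor$. The fact that $M$ words hold only $M$ continuous degrees of freedom proves Proposition 8.1. It cannot by itself prove an unconditional bound above (2), because it remains true on that machine. Such a proof must use a property that $\Psi_\alpha$ lacks, and Theorem 1.1(a) shows that Lipschitz continuity is enough.

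These results have limits. They do not address the dependence on $d$ in the original machine. We do not decide whether the logarithm in (2) is needed for small caches, or whether Theorem 1.3 is tight for $r<\ell$. Nor do we treat moduli between Lipschitz and Hölder, such as $t\log(1/t)$. The instruction $\Psi_\alpha$ is defined by limits and acts on exact real numbers, so no conclusion about floating-point computation follows.

## A The real code

*Proof of Lemma 5.1.* We use constant-degree lossless expanders [CRVW02] in the following form. There are absolute constants $D\ge3$, $\eta>0$ and $m_0\ge1$ such that, for every power of two $m>m_0$, some $0/1$ matrix $L_m$ of size $(m/2)\times m$ has these properties:

- Each column has at most $D$ ones, and each row has at most $4D$.
- Every set $S$ of at most $\eta m$ columns meets at least $0.9D|S|$ rows.

The row bound is obtained by starting with $m/4$ rows and splitting the heavy ones. Counting incidences shows that at least $0.8D|S|$ rows meet $S$ exactly once.

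We first prove a spreading property. Suppose that at least $u\ge1$ coordinates of $v\in\mathbb R^m$ have absolute value at least $a>0$. Then one of the following holds:

$$\begin{aligned}&\text{more than }\eta m\text{ coordinates of }v\text{ have absolute value at least }a\,m^{-O(1)};\\
&\text{at least }2u\text{ coordinates of }L_mv\text{ have absolute value at least }a\,m^{-O(1)}.\end{aligned}\tag{16}$$

Let $S_j=\{i:|v_i|\ge a(8D)^{-j}\}$. These sets are nested and nonempty, so some $j\le\log_{1.1}m$ has $|S_{j+1}|\le1.1|S_j|$. If $|S_{j+1}|>\eta m$, the first alternative holds.

Otherwise, at least $0.8D|S_j|$ rows meet $S_{j+1}$ exactly once. At most $0.1D|S_j|$ of them meet $S_{j+1}\setminus S_j$. Each remaining row gives a coordinate of $L_mv$ of absolute value at least

$$a(8D)^{-j}-4D\,a(8D)^{-j-1}=\tfrac12a(8D)^{-j}.$$

There are at least $0.7D|S_j|\ge2u$ such rows, which proves (16).

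Now define $F_m:\mathbb R^m\to\mathbb R^{4m}$ by $F_mx=(x,x,x,x)$ for $m\le m_0$. For larger $m$, put

$$F_mx=(x,\ z,\ L_{2m}z),\qquad z=F_{m/2}L_mx.$$

Let $\delta'=\min\{\eta,1/m_0\}$. We show by induction that at least $\delta'm$ coordinates of $F_mx$ have absolute value at least $2^{-O(\log^2(2m))}\|x\|_\infty$. The case $m\le m_0$ and the case $x=0$ are immediate.

Apply (16) to $x$ with $u=1$. Either $x$ already has enough large coordinates, or $\|L_mx\|_\infty\ge m^{-O(1)}\|x\|_\infty$. In the latter case, induction gives at least $\delta'm/2$ large coordinates of $z$. A second application of (16) gives at least $\delta'm$ large coordinates in $z$ or in $L_{2m}z$. Each level of the recursion loses a factor $m^{O(1)}$, which gives the stated total loss.

The operation count for $F_m$, and for its transpose, satisfies $T(m)\le T(m/2)+O(m)$. The sum of the entries of $F_m$ is $m^{O(1)}$. Let $E_P$ be $F_{P/4}$ divided by that sum, and take $\delta=\delta'/4$. □
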